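# Which Stepsize Patterns Are Straightforward?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grimmer's analysis of gradient descent with long steps rests on *straightforward* stepsize patterns. These are defined by a worst-case bound that must hold for all initial objective gaps below a threshold $\Delta$, and they have been recognized only through a sufficient certificate. We show that, up to an arbitrarily small rescaling, straightforwardness is equivalent to one inequality involving no minimizer and no threshold. Grimmer's certificate is then also necessary, $\Delta$ is at worst polynomially small, and the worst case for small gaps is exactly a Huber function. We determine the order of $\Delta$ for the patterns of Grimmer, Shu and Wang, proving their conjecture. We also prove Grimmer's conjecture on the longest straightforward patterns of lengths two and three.

## 1 Introduction

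This work characterizes the stepsize patterns to which the long-step analysis of Grimmer [1] applies. Fix a pattern $h=(h_0,\dots,h_{t-1})$ of positive stepsizes, with total $H=\sum_i h_i$ and smallest entry $h_{\min}$. On an $L$-smooth convex function $f$, gradient descent iterates
$$x_{k+1}=x_k-\frac{h_k}{L}\nabla f(x_k).$$
Let $p_{L,D}(\delta)$ be the supremum of $f(x_t)-f(x_\star)$ over all instances, in all dimensions, having a minimizer $x_\star$ with $\|x_0-x_\star\|\le D$ and $f(x_0)-f(x_\star)\le\delta$. The pattern is *straightforward with parameter* $\Delta\in(0,1/2]$ if, for all $L,D>0$,
$$p_{L,D}(\delta)\le\delta-\frac{H}{LD^2}\delta^2\qquad\text{for all }\delta\in[0,LD^2\Delta].\tag{1.1}$$
Repeating such a pattern gives the rate $LD^2/(\mathrm{avg}(h)T)+O(1/T^2)$ when $D$ bounds the initial level set, and $\Delta$ determines how soon that rate applies [1, Theorem 2.1]. A sufficient condition for (1.1) is that a certain spectral set $\mathcal S_{h,0,\Delta}$ is nonempty [1, Theorem 3.1].

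The definition involves a continuum of semidefinite programs, and the certificates in [1] use values of $\Delta$ as small as $10^{-8}$. We ask what the property amounts to, whether the certificate can miss it, and how small $\Delta$ may have to be.

Call $h$ *steady* if every $L$-smooth convex $f$, bounded below or not, and every $x_0$ satisfy
$$f(x_0)-f(x_t)\ \ge\ \frac HL\,\mathrm{dist}\big(0,\ \mathrm{conv}\{\nabla f(x_0),\dots,\nabla f(x_t)\}\big)^2.\tag{1.2}$$

**Theorem 1.1.** *Every straightforward pattern is steady. Moreover, the following are equivalent:*

1. *$h$ is steady.*
2. *$(1-\eta)h$ is straightforward for every $\eta\in(0,1)$.*
3. *For every $\eta\in(0,1)$, the set $\mathcal S_{(1-\eta)h,0,\Delta}$ is nonempty for some $\Delta\in(0,1/2]$.*

*When these hold, one may take*
$$\Delta=\min\Big\{\frac12,\ \frac{\eta}{24\,(3+2/h_{\min})\,tH^2}\Big\}.\tag{1.3}$$
*For $0<\delta\le\Delta/2$, the value function of $(1-\eta)h$ is then exactly*
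$$p_{1,1}(\delta)=\delta-(1-\eta)H\big(1-\sqrt{1-2\delta}\big)^2,$$
*and in every worst-case instance all $t+1$ gradients equal the same multiple of $x_0-x_\star$.*

So the steady patterns are the closure of the straightforward ones, and Grimmer's certificate exists at every interior point of that set. The last statement explains the rank-one solutions reported numerically in [1, Section 4].

The factor $\eta/H^2$ in (1.3) cannot be improved. Grimmer, Shu and Wang [2] built patterns $\mathfrak h^{(k)}$ of length $2^{k+1}-1$ whose total satisfies $2\sqrt2\rho^k\le H\le4\sqrt2\rho^k$, where $\rho=1+\sqrt2$ [2, Lemma 1.1]. For $\mathfrak h^{(k)}/2$ they proved $\Delta\ge c\rho^{-4k}$ and conjectured $\Delta\ge c\rho^{-2k}$ [2, Conjecture 3.1].

**Theorem 1.2.** *For $k\ge1$ and $\eta\in(0,1)$, the pattern $(1-\eta)\mathfrak h^{(k)}$ is straightforward with parameter $\eta/(768H^2)$. If $k\ge2$ and $\eta\le1/2$, no parameter above $32\eta/H^2$ is valid.*

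This proves their conjecture and rules out the stronger bound $\Delta\ge c\rho^{-k}$ that they also discuss.

Grimmer conjectured that $(3-\eta,1.5)$ and $(1.5,5-\eta,1.5)$ are the longest straightforward patterns of lengths two and three [1, Section 3.3]. Let $H^\star_t$ be the supremum of $H$ over straightforward patterns of length $t$.

**Theorem 1.3.** *$H_2^\star=9/2$ and $H_3^\star=8$, and neither is attained. In general, $H^\star_t=\Theta(t^{\log_2\rho})$.*

We do not determine $H_t^\star$ exactly for $t\ge4$.

The closest earlier work is [2]. It gives a sufficient condition for rescaled patterns to be straightforward and checks it on explicit multipliers. The idea that rescaling frees a graph Laplacian term comes from there. So do the quadratic and Huber test functions, and the case of Theorem 1.3 with $t=3$ and $h_0=h_2$. In Theorem 1.1 no multipliers are given, so we must prove that they exist and that their graph is well connected.

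Other work has concentrated on a fixed number of steps. Altschuler and Parrilo [3] obtained the rate $T^{-\log_2\rho}$, and composition rules followed in [4, 5]. Ye and Liu [6] showed that this exponent is optimal, and Jeong and Hong [7] removed the remaining subpolynomial factor. We use two inequalities from [4] in Theorem 1.2. The general upper bound in Theorem 1.3 is a short consequence of [7]. Throughout, we rely on the performance estimation framework of [8, 9].

**Outline.** Section 2 proves that straightforward patterns are steady and describes steadiness by one semidefinite program. Section 3 proves Theorems 1.1 and 1.2. Section 4 proves Theorem 1.3, and Section 5 lists what remains open.

### 1.1 Sketch of Proof Technique: Rerouting a Flow of Multipliers

Letting $\delta\to0$ in (1.1) amounts to moving the minimizer to infinity, which leaves (1.2).

For the converse, view the multipliers that prove (1.2) as a unit flow from iterate $0$ to iterate $t$. A minimizer at finite distance can be handled if some of this flow goes directly from $0$ to each iterate. Rerouting it that way costs a variance of the gradients. Shrinking the pattern gains a weighted sum of squared gradient differences. Positive semidefiniteness of the certificate forces every cut of the flow to be large, so the gain covers the cost.

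## 2 Steady Stepsize Patterns

Take $L=1$. Write $f_j=f(x_j)$, $g_j=\nabla f(x_j)$ and $y_j=x_j-g_j$, so that
$$y_{j+1}=y_j-(h_j-1)g_j-g_{j+1}.\tag{2.1}$$
Define the affine functions $\ell_j(z)=f_j+\langle g_j,z-x_j\rangle+\frac12\|g_j\|^2$ and set
$$Q_{ij}=f_i-f_j-\langle g_j,x_i-x_j\rangle-\tfrac12\|g_i-g_j\|^2=\ell_i(y_i)-\ell_j(y_i).$$
Finitely many triples $(x_j,g_j,f_j)$ come from a $1$-smooth convex function if and only if all $Q_{ij}\ge0$ [9]. That function can be chosen to have a minimizer: take the Moreau envelope of the polyhedral function $\max\{\ell_0,\dots,\ell_t,\min_j\ell_j(y_j)\}$.

For a probability vector $\omega$ on $\{0,\dots,t\}$, write $g(\omega)=\sum_j\omega_jg_j$.

Our planar examples all have the following form. Given vectors $g_j$, put $y_1=0$ and define the other $y_j$ by (2.1). Suppose
$$\langle g_i,y_i\rangle\ge\langle g_j,y_i\rangle\quad\text{for all }i,j.\tag{2.2}$$
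Then the values $f_j=\langle g_j,y_j\rangle+\frac12\|g_j\|^2$ give $Q_{ij}=\langle g_i-g_j,y_i\rangle\ge0$, so these data form a gradient descent trajectory.

### 2.1 Straightforward Patterns Are Steady

**Lemma 2.1.** *Every straightforward pattern is steady.*

*Proof.* Fix a trajectory, and let $e$ be the point of least norm in $\mathrm{conv}\{g_j\}$. If $e=0$, interpolate the trajectory by a function with a minimizer. Then (1.1) with $D$ large gives $f_t\le f_0$.

Otherwise, $\langle g_j,e\rangle\ge\|e\|^2>0$ for all $j$. Let $C=\max_j\|g_j\|^2/2$ and add the triple
$$x_\star=x_0-Re,\qquad g_\star=0,\qquad f_\star=f_0-R\|e\|^2+C.$$
Convexity gives $\ell_j(x_0)\le f_0+C$, so $Q_{\star j}=f_\star-\ell_j(x_\star)\ge0$. For large $R$, also $Q_{j\star}=f_j-f_\star-\frac12\|g_j\|^2\ge0$. We obtain an instance with $D=R\|e\|$ and $\delta=R\|e\|^2-C$. As $R\to\infty$, we have $\delta/D^2\to0$ and $\delta^2/D^2\to\|e\|^2$. Hence (1.1) gives $f_0-f_t\ge H\|e\|^2$. ∎

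### 2.2 Steadiness Is Decided by One SDP

We need a standard form of duality.

**Lemma 2.2.** *Let $P$ be linear in $f_0,\dots,f_t$ and in the Gram matrix of $e,g_0,\dots,g_t$. Suppose $P\ge0$ for every trajectory and every $e$ with $\langle g_j-e,e\rangle\ge0$ for all $j$. Then there are $\lambda_{ij},w_j\ge0$ such that*
$$P-\sum\lambda_{ij}Q_{ij}-2\sum w_j\langle g_j-e,e\rangle$$
*is a positive semidefinite quadratic form in $(e,g)$. The same holds with $e$ and $w$ omitted.*

*Proof.* By interpolation, $P$ has minimum zero over all values and positive semidefinite Gram matrices satisfying these linear constraints. By [10, Theorem 28.2], multipliers exist if some feasible Gram matrix is positive definite.

Take $f(x,s)=\frac12\sum_{i=0}^t\kappa_i(x^{(i)})^2+s$ with distinct $\kappa_i\in(0,1]$. Start from $(\mathbf 1,0)$ and let $e=(0,1)$. The entries of $g_j-e$ are the values of $\kappa\prod_{k<j}(1-h_k\kappa)$ at the $\kappa_i$. These products have degrees $0,\dots,t$, so the vectors $g_j-e$ are independent. They are also orthogonal to $e$. ∎

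Call $\lambda\ge0$ a *unit flow* if $\sum\lambda_{ij}(\chi_i-\chi_j)=\chi_0-\chi_t$ for all $\chi\in\mathbb R^{t+1}$. For a unit flow,
$$f_0-f_t=\sum\lambda_{ij}Q_{ij}+M_\lambda(g),\qquad M_\lambda(g)=\sum\lambda_{ij}\Big(\langle g_j,x_i-x_j\rangle+\tfrac12\|g_i-g_j\|^2\Big).\tag{2.3}$$
We identify the quadratic form $M_\lambda$ with its symmetric matrix. Taking all gradients equal shows that $\mathbf 1^TM_\lambda\mathbf 1=H$.

**Proposition 2.3.** *A pattern is steady if and only if some unit flow has $M_\lambda\succeq0$ and $w:=M_\lambda\mathbf 1\ge0$.*

*Proof.* Given such a flow, Cauchy–Schwarz in each coordinate yields
$$M_\lambda(g)\ge H\|g(w/H)\|^2,\tag{2.4}$$
and (1.2) follows from (2.3).

Conversely, let $h$ be steady. If $\langle g_j-e,e\rangle\ge0$ for all $j$, the distance in (1.2) is at least $\|e\|$. So Lemma 2.2 applies to $P=f_0-f_t-H\|e\|^2$. The function values cancel, so $\lambda$ is a unit flow. The remaining form
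$$M_\lambda(g)-2\sum w_j\langle g_j,e\rangle+\Big(2\sum w_j-H\Big)\|e\|^2$$
is positive semidefinite and vanishes at the all-ones vector. That vector therefore lies in its kernel, which gives $M_\lambda\mathbf 1=w$. Setting $e=0$ gives $M_\lambda\succeq0$. ∎

### 2.3 Descent Alone Is Not Enough

Call $h$ a *descent pattern* if $f_t\le f_0$ on every trajectory. Steadiness is strictly stronger.

**Proposition 2.4.** *For small $s>0$, the pattern $(\frac32+10s,\ 4-48s,\ \frac58)$ is a descent pattern but is not steady.*

*Proof.* Take the unit flow
$$\lambda_{01}=2-21s,\quad\lambda_{10}=1-39s,\quad\lambda_{12}=\tfrac12+18s,\quad\lambda_{20}=18s,\quad\lambda_{13}=\lambda_{23}=\tfrac12.$$
For $u\in\mathbb R^4$, expansion gives
$$M_\lambda(u)=2\big(u_1+\tfrac38(u_2+u_3)\big)^2+\tfrac7{32}(u_2-u_3)^2+sM'(u)+O(s^2\|u\|^2),$$
$$M'(u)=\tfrac12u_0^2-\tfrac{47}2u_0u_1-18u_0u_2-21u_1^2+30u_1u_2-24u_1u_3+18u_2^2.$$
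The kernel at $s=0$ is $\{u_2=u_3=-\frac43u_1\}$. On it, $M'(u)=\frac12(u_0^2+u_0u_1+6u_1^2)$ is positive definite. So $M_\lambda\succ0$ for small $s>0$, and (2.3) gives descent.

Next take $g_1=(N,1)$, $g_0=g_1+(\frac14,-\frac{11}4)$ and $g_2=g_3=(N,-\frac43)$, with $N=N(s)$ chosen so that $\langle g_0-g_1,y_0\rangle=0$. At $s=0$,
$$N=\tfrac56,\quad y_0=(\tfrac{11}8,\tfrac18),\quad y_2=(-\tfrac{10}3,-\tfrac53),\quad y_3=(-\tfrac{185}{48},-\tfrac56).$$
Each inequality in (2.2) is either an equality for all $s$ or strict at $s=0$. So (2.2) holds for small $s$. The resulting trajectory has $f_0-f_3=HN^2-\frac94s$, while every gradient has first coordinate at least $N>0$. This violates (1.2). ∎

## 3 Certificates for Every Steady Pattern

### 3.1 A Margin Gives a Certificate and the Exact Worst Case

Let
$$\varepsilon_j=f_0-f_j-\langle g_j,x_0-x_j\rangle=Q_{0j}+\tfrac12\|g_0-g_j\|^2\ge0,$$
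and write $\varepsilon(\omega)=\sum\omega_j\varepsilon_j$. For $0<\tau\le\min\{\frac12,\frac1{2H}\}$, say that $h$ has *margin* $\tau$ if there is a probability vector $\omega$ such that every trajectory satisfies
$$f_0-f_t\ge H\|g(\omega)\|^2+2\tau H\,\varepsilon(\omega).\tag{3.1}$$

We recall Grimmer's set in our notation. Add an index $\star$ with $x_\star=0$, $g_\star=0$ and $f_\star=0$. For multipliers on pairs from $\{\star,0,\dots,t\}$, separate the terms of
$$-\sum\lambda_{ij}Q_{ij}=a_\lambda(f)+2\langle x_0,m_\lambda(g)\rangle+M_\lambda(g).$$
Then $(\lambda,\gamma)\in\mathcal S_{h,0,\Delta}$ means that
$$a_\lambda=f_t-f_0,\qquad a_\gamma=2Hf_0,\qquad m_\lambda=0,\qquad\lambda\ge0,\qquad\lambda+\Delta\gamma\ge0,$$
and that, for $\delta\in\{0,\Delta\}$, the following form is positive semidefinite:
$$H\|x_0\|^2+2\langle x_0,m_\gamma(g)\rangle+M_{\lambda+\delta\gamma}(g).\tag{3.2}$$

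**Lemma 3.1.** *If $h$ has margin $\tau$, then $\mathcal S_{h,0,\tau}$ is nonempty. Moreover, for $0<\delta\le\tau/2$,*
$$p_{1,1}(\delta)=\delta-H\zeta^2,\qquad\zeta=1-\sqrt{1-2\delta}.$$
*If $\omega>0$, every worst-case instance has $g_j=\zeta(x_0-x_\star)$ for all $j$.*

*Proof.* Apply Lemma 2.2 to (3.1), and add $2\tau H\omega_j$ to the multiplier of each $Q_{0j}$. This gives a unit flow with $\lambda_{0j}\ge2\tau H\omega_j$ and
$$M_\lambda(g)\ge H\|g(\omega)\|^2+\tau H\sum\omega_j\|g_0-g_j\|^2\quad\text{for all }g.$$
It does not involve $\star$, so $m_\lambda=0$. Set $\gamma_{\star j}=2H\omega_j$ for all $j$ and $\gamma_{0j}=-2H\omega_j$ for $j\ne0$, with all other entries zero. Then $\lambda+\tau\gamma\ge0$. The identity
$$Q_{0j}-Q_{\star j}=f_0-\langle g_j,x_0\rangle+\tfrac12\|g_j\|^2-\tfrac12\|g_0-g_j\|^2\tag{3.3}$$
shows that $a_\gamma=2Hf_0$. It also shows that (3.2) is at least $H\|x_0-g(\omega)\|^2$ for $\delta\in[0,\tau]$. Hence $(\lambda,\gamma)\in\mathcal S_{h,0,\tau}$.

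Now consider an instance with $\|x_0\|\le1$ and $f_0\le\delta=\zeta-\zeta^2/2$, and let $s=\|g(\omega)\|$. Averaging (3.3) and using $Q_{\star j}\ge0$ gives
$$\varepsilon(\omega)\ge f_0-\langle g(\omega),x_0\rangle+s^2/2\ge f_0-s+s^2/2.$$
Put $c=\zeta/(1-\zeta)$. Then $c\le(1-\tau)^{-1/2}-1<\tau$, so $2Hc<1$. Using (3.1) with $c$ in place of $\tau$,
$$f_t\le(1-2Hc)f_0+H\big(2cs-(1+c)s^2\big)\le(1-2Hc)\delta+Hc\zeta=\delta-H\zeta^2.$$
The Huber function with $f'(x)=\max\{-\zeta,\min\{x,\zeta\}\}$ and $x_0=1$ attains this value, because $1-H\zeta\ge\frac12\ge\zeta$.

Equality forces $\varepsilon(\omega)=0$, $s=\zeta$ and $\langle g(\omega),x_0\rangle=s$. If $\omega>0$, the first condition makes all gradients equal, and the other two make them $\zeta x_0$. ∎

Running $(1-\eta)h$ on $f$ is the same as running $h$ on $(1-\eta)f$. So if (3.1) holds for the steps $h$ on all $(1-\eta)$-smooth convex functions, dividing it by $1-\eta$ shows that $(1-\eta)h$ has margin $\tau$. On such functions, the interpolation inequalities strengthen to
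$$Q_{ij}\ge\tfrac\eta2\|g_i-g_j\|^2.\tag{3.4}$$

### 3.2 Rescaling a Steady Pattern Creates a Margin

The first lemma sends flow from $0$ to $t$ through a random iterate. It holds for every positive pattern.

**Lemma 3.2.** *Let $\pi$ be a probability vector with $\pi_t\ge\frac13$ and $\pi_j\ge h_j/(3H)$ for $j<t$. There is a probability vector $\omega'$ with $0<\omega'\le2\pi$ such that every trajectory satisfies*
$$f_0-f_t\ge H\|g(\omega')\|^2+\varepsilon(\pi)-2HV,\qquad V=\sum_j\pi_j\|g_j-g_t\|^2.$$

*Proof.* For each $j$, convexity gives
$$f_0-f_t\ge\varepsilon_j+\sum_{k<j}h_k\langle g_j,g_k\rangle+\sum_{k\ge j}h_k\langle g_t,g_k\rangle.$$
Draw $j\sim\pi$ and $k\sim h/H$ independently. Let $n=j$ if $k<j$, and $n=t$ otherwise. Then
$$f_0-f_t\ge\varepsilon(\pi)+H\,\mathbb E\big\|\tfrac12(g_n+g_k)\big\|^2-\tfrac H4\,\mathbb E\|g_n-g_k\|^2.$$
Let $\omega'$ be the average of the laws of $n$ and $k$, so that $0<\omega'\le2\pi$. The first expectation is at least $\|g(\omega')\|^2$. The second is at most $2\mathbb E\|g_n-g_t\|^2+2\mathbb E\|g_k-g_t\|^2\le2V+6V$. ∎

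The second lemma shows that every certificate of steadiness controls this variance.

**Lemma 3.3.** *Let $\lambda,w$ be as in Proposition 2.3. Set $\pi_j=(w_j+h_j)/(3H)$ for $j<t$ and $\pi_t=(w_t+H)/(3H)$. With $K=\frac32+1/h_{\min}$, all vectors $g_0,\dots,g_t$ satisfy*
$$\sum_j\pi_j\|g_j-g_t\|^2\le tK\sum\lambda_{ij}\|g_i-g_j\|^2.$$

*Proof.* For nonempty $S\subseteq\{0,\dots,t-1\}$, let $c(S)$ be the sum of $\lambda_{ij}$ over ordered pairs with exactly one index in $S$. We first prove
$$\pi(S)\le Kc(S).\tag{3.5}$$
If $0\in S$, then $c(S)\ge1$ and (3.5) holds. Assume $0\notin S$.

For $u,v\in\mathbb R^{t+1}$, put $\psi^v_j=\sum_{k<j}h_kv_k$ and $B(u,v)=\sum\lambda_{ij}u_j(\psi^v_j-\psi^v_i)$. Then
$$u^TM_\lambda v=\tfrac12B(u,v)+\tfrac12B(v,u)+\tfrac12\sum\lambda_{ij}(u_i-u_j)(v_i-v_j),$$
and the flow identity gives $B(\mathbf 1,v)=\psi^v_t$. Let $u=\mathbf 1_S$. Applying the flow identity to $\chi_j=u_j(\psi_j^v-\psi_t^v/2)$, which vanishes at $0$ and $t$, gives
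$$B(u,v)=\sum\lambda_{ij}(u_i-u_j)(\psi^v_i-\psi^v_t/2).$$
Hence $|B(u,v)|\le c(S)\psi^v_t/2$ whenever $v\ge0$. Write $X=Hc(S)$. The choices $v=\mathbf 1$ and $v=u$ yield
$$h(S)\le2w(S)+X/2,\qquad u^TM_\lambda u\le\tfrac12c(S)\big(h(S)+1\big).$$
Let $\kappa=1+1/h_{\min}$, so that $h(S)+1\le\kappa h(S)$. Since $M_\lambda\succeq0$, Cauchy–Schwarz gives
$$w(S)^2\le H\,u^TM_\lambda u\le\kappa X\big(w(S)+X/4\big).$$
Thus $w(S)\le(\kappa+\frac14)X$ and $w(S)+h(S)\le(3\kappa+\frac54)X$. This proves (3.5).

We finish with the usual level-set argument. Write $d_j=\|g_j-g_t\|$ as $\sum_lb_l\mathbf 1_{S_l}(j)$, with $b_l>0$ and at most $t$ nested sets $S_l$, none containing $t$. Then
$$\sum_j\pi_jd_j^2\le t\sum_lb_l^2\pi(S_l)\le tK\sum_lb_l^2c(S_l)\le tK\sum\lambda_{ij}(d_i-d_j)^2,$$
and $|d_i-d_j|\le\|g_i-g_j\|$. ∎

*Proof of Theorem 1.1.* The first claim is Lemma 2.1. Condition 3 implies condition 2 by [1, Theorem 3.1]. Under condition 2, each $(1-\eta)h$ is steady, and letting $\eta\to0$ for fixed $f$ and $x_0$ gives condition 1.

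Now let $h$ be steady, and run it on a $(1-\eta)$-smooth convex function. By (2.3), (2.4), (3.4) and Lemma 3.3,
$$f_0-f_t\ge H\|g(w/H)\|^2+\frac{\eta}{2tK}V.$$
Put $\sigma=\eta/(8tKH)$, which is at most $\frac18$ because $KH\ge1$. Add $1-\sigma$ times this inequality to $\sigma$ times that of Lemma 3.2. The coefficient of $V$ in the sum is nonnegative. The probability vector $\omega=(1-\sigma)w/H+\sigma\omega'$ satisfies $0<\omega\le3\pi$. By convexity of the squared norm,
$$f_0-f_t\ge H\|g(\omega)\|^2+\tfrac\sigma3\,\varepsilon(\omega).$$
So $(1-\eta)h$ has margin $\min\{\frac12,\frac\sigma{6H}\}$, which is (1.3). Lemma 3.1 gives the remaining claims. ∎

### 3.3 The Sharp Parameter for the Patterns of Grimmer, Shu and Wang

We recall the construction in [2, Section 1.1]. Let $s^{(0)}$ be empty and $s^{(i+1)}=(s^{(i)},1+\rho^{i-1},s^{(i)})$. These are the silver patterns, and $s^{(i)}$ has total $\rho^i-1$. Starting from $r_0=1$, define $\nu_i\in(0,\rho^i)$ and $r_{i+1}$ by
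$$2\nu_i^2=r_i(\rho^i-\nu_i),\qquad r_{i+1}=r_i+2(\rho^i+\nu_i).\tag{3.6}$$
With $\alpha_i=1+\nu_i$ and $r=r_k$,
$$\mathfrak h^{(k)}=\big(\alpha_0,s^{(0)},\dots,\alpha_{k-1},s^{(k-1)},\ \ r+1,\ \ s^{(k-1)},\alpha_{k-1},\dots,s^{(0)},\alpha_0\big).$$
Each half has length $m=2^k-1$ and total $A=(r-1)/2$. Thus $H=2r$.

Zhang and Jiang [4, Theorems 3.1 and 3.2] show that each $s^{(i)}$ is *primitive* and that the second half of $\mathfrak h^{(k)}$ is *dominant*. The minimizer cancels from their Definitions 2.5 and 2.7, which leaves the following statements for all $1$-smooth convex functions.

**(P)** If $s^{(i)}$ takes $x_{n+1}$ to $x_{n'}$, and $v=(x_{n+1}-y_{n'})/\rho^i$, then
$$\sum_{n<l<n'}h_lQ_{n'l}\le\tfrac12\rho^{2i}\big(\|v\|^2-\|g_{n'}\|^2\big).$$

**(D)** There is a fixed probability vector $u$ on $\{m+1,\dots,t\}$ such that, with $q=g(u)$,
$$f_t\le\sum_ju_j\ell_j(x_{m+1})-\tfrac r2\|q\|^2.$$

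*Proof of Theorem 1.2.* Run $h=\mathfrak h^{(k)}$ on a $(1-\eta)$-smooth convex function. Let $\bar h$ be the probability vector with entries $h_j/A$ for $j<m$, and put
$$U=\sum_{j<m}\bar h_j\|g_j-g_m\|^2,\qquad W=\sum_{j>m}u_j\|g_j-g_m\|^2.$$

**Step 1: The first half.** Stage $i$ applies $(\alpha_i,s^{(i)})$ between the indices $n=2^i-1$ and $n'=2^{i+1}-1$. Write $a=\rho^i$, $\nu=\nu_i$ and $\phi_j=f_j-\frac12\|g_j\|^2$. Let $c_l=h_l/a$ for $n<l<n'$, and $c_{n'}=1/a$. Then $c$ is a probability vector, $v=g(c)$, and $y_n-y_{n'}=\nu g_n+av$. With $\bar Q_j=\sum_lc_lQ_{jl}$,
$$\bar Q_n-\bar Q_{n'}=\phi_n-\phi_{n'}-\langle v,\nu g_n+av\rangle,\qquad Q_{n'n}=\phi_{n'}-\phi_n+\langle g_n,\nu g_n+av\rangle.$$
Together with (P), these give
$$a(\bar Q_n+\bar Q_{n'})+\nu Q_{n'n}\le(a-\nu)(\phi_n-\phi_{n'})+\nu^2\|g_n\|^2-a^2\|g_{n'}\|^2.$$
By (3.6), $\nu^2/(a-\nu)=r_i/2$ and $a^2/(a-\nu)=r_{i+1}/2$. Divide by $a-\nu$, use (3.4), and sum over the stages. This yields
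$$f_0-f_m\ge A\|g_m\|^2+\tfrac\eta2\Gamma,\tag{3.7}$$
where $\Gamma=\sum_i\Gamma_i$ and $\Gamma_i=\sum_lc_l(\|g_l-g_n\|^2+\|g_l-g_{n'}\|^2)$.

In stage $i$ we have $\|g_n-g_{n'}\|^2\le2\Gamma_i$, and hence $\|g_n-g_m\|^2\le2(k-i)\Gamma$. Since $\alpha_i\le2\rho^i$, this stage contributes at most
$$4\rho^i(k-i)\Gamma+\rho^i\big(2\Gamma_i+4(k-i-1)\Gamma\big)\le8\rho^i(k-i)\Gamma$$
to $AU$. Also $\sum_{i<k}\rho^i(k-i)\le3\rho^{k-1}\le3A$. Therefore $U\le24\Gamma$.

**Step 2: The second half.** Substituting $\ell_j(x_{m+1})=\phi_m-Q_{mj}-r\langle g_j,g_m\rangle$ in (D) gives
$$f_m-f_t\ge\tfrac12\|g_m\|^2+r\langle g_m,q\rangle+\tfrac r2\|q\|^2+\tfrac\eta2W.\tag{3.8}$$
Adding (3.7), we obtain
$$f_0-f_t\ge H\big\|\tfrac12(g_m+q)\big\|^2+\tfrac\eta{48}(U+W).\tag{3.9}$$

**Step 3: Rerouting.** Let $e_m$ be the point mass at $m$, and $\pi'=\frac12(\bar h+e_m)$. Apply Lemma 3.2 to the first half with $\pi'$, and add (3.8). Since $\|q-g_m\|^2\le W$,
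$$f_0-f_t\ge A\|g(\omega')\|^2+\tfrac{r+1}2\|g_m\|^2+r\|q\|^2+\varepsilon(\pi')-H(U+W).\tag{3.10}$$
We can instead substitute in (D) the identity
$$\ell_j(x_{m+1})=f_0-\varepsilon_j-\langle g_j,Ag(\bar h)+(r+1)g_m\rangle+\tfrac12\|g_j\|^2.$$
Using $\sum u_j\|g_j\|^2\le\|q\|^2+W$ and $\|q-g(\bar h)\|^2\le2(U+W)$, this gives
$$f_0-f_t\ge\tfrac A2\|g(\bar h)\|^2+\tfrac{r+1}2\|g_m\|^2+\tfrac{3A+r+1}2\|q\|^2+\varepsilon(u)-H(U+W).\tag{3.11}$$

In each of (3.9)–(3.11), the coefficients of the squared norms sum to $H$. The vectors $e_m,u,\bar h,\omega'$ are all at most $4\pi$, where $\pi=\frac12(\pi'+u)$. Combine the three inequalities with weights $1-\sigma,\frac\sigma2,\frac\sigma2$, where $\sigma=\eta/(96H)$. The coefficient of $U+W$ is nonnegative, so a fixed probability vector $\omega\le4\pi$ satisfies
$$f_0-f_t\ge H\|g(\omega)\|^2+\sigma\,\varepsilon(\pi)\ge H\|g(\omega)\|^2+\tfrac\sigma4\,\varepsilon(\omega).$$
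Hence $(1-\eta)\mathfrak h^{(k)}$ has margin $\eta/(768H^2)$. Lemma 3.1 and [1, Theorem 3.1] give the first claim.

**Step 4: The upper bound.** Let $k\ge2$ and $\theta=1-\eta\ge\frac12$, so that $\theta A\ge1\ge2\eta$. Run $\theta\mathfrak h^{(k)}$ from $x_0=1+\theta A$ on the Huber function of slope one with $f(0)=0$. Then $x_m=1$ and $x_t=-(1+\theta A-2\eta)$. Thus $f_0=\theta A+\frac12\ge\theta H/4$ and $f_0-f_t=2\eta$.

If $\Delta$ is a valid parameter, (1.1) with $D^2=\max\{x_0^2,f_0/\Delta\}$ gives
$$2\eta\ge\theta H\min\{f_0^2/x_0^2,\ f_0\Delta\}.$$
Since $\theta Hf_0^2/x_0^2>\theta H/4\ge1$, the minimum is its second term. So $\Delta\le8\eta/(\theta H)^2\le32\eta/H^2$. ∎

## 4 The Longest Straightforward Patterns

### 4.1 Lengths Two and Three

By Lemma 2.1, straightforward patterns are descent patterns. We bound the totals of this larger class. The first lemma adapts the one-dimensional tests of [2, Section 3.2].

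**Lemma 4.1.** *A descent pattern satisfies the following.*

*(a) $\prod_i|h_i-1|\le1$.*

*(b) If $h_i>1$, then $(h_i-1)^2\le(1+2\sum_{j<i}h_j)(1+2\sum_{j>i}h_j)$.*

*(c) If $t=3$, $\{i,j,k\}=\{0,1,2\}$ and $h_i,h_j>1$, then $(h_i-1)(h_j-1)\le1+h_k$.*

*Proof.* For (a), use $f(x)=x^2/2$.

For (b), call the two sums $A$ and $B$, and let $\gamma=(h_i-1)/(1+2B)$. Take $f(0)=0$, $f'(x)=\max\{-\gamma,\min\{x,1\}\}$ and $x_0=1+A$. Then $f_0=A+\frac12$ and $f_t=(h_i-1)^2/(2+4B)$.

For (c), take $f'(x)=\min\{x,1\}$. Start from $1$, $1+h_0$ or $-(1+h_1)/(h_0-1)$ when $k=2$, $0$ or $1$, respectively. If (c) fails, then $x_3/x_0>1$, so $f_3>f_0$. ∎

These tests do not suffice for length three: $(1.6,5,1.41)$ passes all of them and has total $8.01$. We add two tests in the plane.

**Lemma 4.2.** *Let $(1+a,1+b,1+c)$ be a descent pattern.*

*(a) If $0<a\le1$ and $b\ge2+c$, then $a+b\le2+c+1/a$.*

*(b) If $b,c>0$ and $bc\ge2$, then $b(\frac32c+\frac14)\le3+a+c$.*

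*Proof.* For (a), let $z=\sqrt{2(1-a)/a}$. Take $g_0=(-1,z)$, $g_1=(1,0)$ and $g_2=g_3=(-1,0)$. Then
$$y_0=(1-a,az),\qquad y_2=(1-b,0),\qquad y_3=(2+c-b,0),$$
and (2.2) holds. The values are $f_0=1/a-a+\frac12$ and $f_3=b-c-\frac32$.

For (b), let $z=\sqrt{b/2}$. Take $g_0=g_1=(1,0)$, $g_2=(1-b,-z)$ and $g_3=(1,z)$. Then
$$y_0=(1+a,0),\qquad y_2=(-1,z),\qquad y_3=(bc-c-2,cz).$$
Here $\langle g_2-g_3,y_2\rangle=0$ and $\langle g_3-g_2,y_3\rangle=b(bc-2)\ge0$, and the other cases of (2.2) are immediate. The values are $f_0=a+\frac32$ and $f_3=b(\frac32c+\frac14)-c-\frac32$.

In both parts, $f_3\le f_0$ is the claimed inequality. ∎

**Theorem 4.3.** *The only descent patterns of length two with $H\ge9/2$ are $(3,1.5)$ and $(1.5,3)$. The only descent pattern of length three with $H\ge8$ is $(1.5,5,1.5)$.*

*Proof.* Write a pattern of length two as $(1+a,1+b)$ with $a+b\ge\frac52$. The conditions of Lemma 4.1 are symmetric under reversal, so assume $a\ge b$. If $b<\frac12$, Lemma 4.1(b) gives $a<2$, a contradiction. Lemma 4.1(a) then gives $\frac12\le b\le1$ and $a+b\le b+1/b\le\frac52$. Equality forces $(a,b)=(2,\frac12)$.

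Now consider $(1+a,1+b,1+c)$ with $a+b+c\ge5$.

We first show $a\le1$. Suppose $a>1$, and let $\beta=\max\{b,c\}$ and $\beta'=\min\{b,c\}$. If $\beta<1$, Lemma 4.1(b) gives $a<3$, so $a+b+c<5$. If $\beta\ge1$, Lemma 4.1(a) gives $\beta'<1$, and Lemma 4.1(c) gives $a\beta<3$. Then $a+\beta\le1+a\beta<4$, so again $a+b+c<5$. Thus $a\le1$. Likewise $c\le1$, and hence $b\ge3$.

Lemma 4.1(b) and the AM–GM inequality give $b\le3+a+c$. So $a+c\ge1$, and at least one of $a,c$ is at least $\frac12$. We show that both are.

If $a\ge\frac12$, Lemma 4.2(a) gives $5-c\le a+b\le4+c$, so $c\ge\frac12$.

If $c\ge\frac12>a$, then $b>\frac92-c$, so $bc\ge2$. Lemma 4.2(b) then gives the contradiction
$$0>(\tfrac92-c)(\tfrac32c+\tfrac14)-\tfrac72-c=(c-\tfrac12)(\tfrac{19}4-\tfrac32c)\ge0.$$

So $a,c\in[\frac12,1]$. On this square, $a+c+1/(ac)$ is strictly decreasing in each variable and equals $5$ at $a=c=\frac12$. Since $b\le1/(ac)$, we conclude that $(a,b,c)=(\frac12,4,\frac12)$.

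Finally, the three patterns do descend. The pattern $(3,1.5)$ is a limit of straightforward patterns by [1, Theorem 3.2], and so is $(1.5,5,1.5)=\mathfrak h^{(1)}$ by Theorem 1.2. For $(1.5,3)$, the inequality $2Q_{01}+Q_{10}\ge0$ gives $f_0-f_1\ge\frac32\|g_1\|^2$, and smoothness gives $f_2-f_1\le\frac32\|g_1\|^2$. ∎

It follows that $H^\star_2=9/2$ and $H^\star_3=8$. Each extremal pattern has $f_t=f_0$ on $x^2/2$, so none is straightforward.

### 4.2 The Order of Growth for General Lengths

Let $\xi=\log_2\rho$. Jeong and Hong [7, Theorem 2.2] prove the following for an absolute constant $C$. Suppose $\kappa>1$ and a schedule of length $n$ has $\sup\|x_n-x_\star\|^2/\|x_0-x_\star\|^2<1$ over all $1$-smooth, $1/\kappa$-strongly convex instances. Then, for $0<A\le\kappa$, at most $CnA^{-1/\xi}$ of its steps are at least $A$.

*Completion of the proof of Theorem 1.3.* Let $h$ be straightforward with parameter $\Delta$, and let $f$ be $1$-smooth and $1/\kappa$-strongly convex. Applying (1.1) with $D^2=(f_0-f_\star)\max\{2\kappa,1/\Delta\}$ gives
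$$f_t-f_\star\le\big(1-H\min\{\Delta,1/(2\kappa)\}\big)(f_0-f_\star).$$
So for every $\kappa$, sufficiently many repetitions of $h$ satisfy the hypothesis above. Hence $\#\{i:h_i\ge A\}\le CtA^{-1/\xi}$ for all $A>0$. The $j$th largest entry of $h$ is therefore at most $(Ct/j)^\xi$. Since $\xi>1$, summing gives $H=O(t^\xi)$.

For the lower bound, note that $\mathfrak h^{(k)}$ is steady. The pattern $(1)$ is also steady, since $Q_{01}\ge0$ gives $f_0-f_1\ge\frac12(\|g_0\|^2+\|g_1\|^2)$. Concatenation preserves (1.2), because enlarging a convex hull cannot increase its distance from the origin. For $t\ge3$, pad the longest $\mathfrak h^{(k)}$ that fits with unit steps, and halve the result. By Theorem 1.1, this is a straightforward pattern of length $t$ and total $\Omega(t^\xi)$. ∎

## 5 Future Directions

Up to rescaling, straightforwardness is the single inequality (1.2), and Proposition 2.3 decides it without a choice of $\Delta$. Several questions remain.

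**The Factor $t$ in the General Bound.** When $h_{\min}\ge1$, (1.3) gives $\Delta\ge\eta/(120tH^2)$, while Theorem 1.2 exhibits patterns with $\Delta=\Theta(\eta/H^2)$. The factor $t$ arises only in the level-set step of Lemma 3.3. We do not know whether it is necessary.

**Boundary Patterns.** Theorem 1.1 does not decide whether a steady pattern is straightforward without rescaling. The pattern $(1.5,5,1.5)$ shows that it need not be.

**Longer Patterns.** For $t=2,3$, descent patterns and steady patterns have the same largest total, although the two classes already differ at $t=3$. We do not know whether the totals agree for $t\ge4$.

**Constrained and Composite Problems.** The numerical regions in [1, Figure 2] are smaller for projected and proximal gradient descent. An analogue of (1.2) may describe them, but Lemma 3.3 would have to handle two coupled families of multipliers.

## References

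[1] B. Grimmer. Provably faster gradient descent via long steps. arXiv:2307.06324, 2023.

[2] B. Grimmer, K. Shu, and A. L. Wang. Accelerated gradient descent via long steps. arXiv:2309.09961, 2023.

[3] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Silver Stepsize Schedule for smooth convex optimization. *Mathematical Programming*, 2025.

[4] Z. Zhang and R. Jiang. Accelerated gradient descent by concatenation of stepsize schedules. arXiv:2410.12395, 2024.

[5] B. Grimmer, K. Shu, and A. L. Wang. Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249, 2024.

[6] Y. Ye and K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152, 2026.

[7] Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.

[8] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 145:451–482, 2014.

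[9] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.

[10] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
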